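\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{prop}{Proposition}
\theoremstyle{remark}
\newtheorem*{remark}{Remark}

\newcommand{\F}{\mathcal F}
\newcommand{\G}{\mathcal G}
\newcommand{\cH}{\mathcal H}
\newcommand{\cE}{\mathcal E}
\newcommand{\bi}{{\mathbf i}}
\newcommand{\bj}{{\mathbf j}}
\newcommand{\bl}{{\mathbf l}}
\newcommand{\bs}{{\mathbf s}}
\newcommand{\bt}{{\mathbf t}}
\newcommand{\one}{{\mathbf 1}}
\DeclareMathOperator{\tr}{tr}

\begin{document}

\title{The Functional Limits of Non-stationary $m$-dependent Random Fields on Commuting Filtrations}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent We determine all functional limits of the partial sums of random fields that are $m$-dependent with respect to a commuting filtration and have uniformly integrable squares. The dimension is arbitrary, triangular arrays are allowed, and no stationarity is assumed. Each limit is a stochastic integral against a Brownian sheet plus, for each non-trivial partition of the coordinates, an $L^2$-limit of predictable combinations of products of lower-dimensional sheets. The product terms are detected by the singular values of the array of normalized block sums. The limit is the Brownian sheet if and only if these singular values tend to zero and the squared block sums obey a law of large numbers.
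\end{abstract}

\section{Introduction}

We describe all limits in law of the processes
$$
X_n(\bt)=n^{-d/2}\sum_{\one\le\bi\le n\bt}x_\bi,\qquad \bt\in[0,1]^d,
$$
for the non-stationary fields of \citet{T}. These fields are $m$-dependent in a martingale sense and have uniformly integrable squares. We allow any dimension $d$. We assume that the filtration commutes, a property on which the expansion and the maximal inequality used in that paper depend.

For $d=2$, \citet{T} asserts that the limit is the Brownian sheet when certain conditional variances converge. This needs a further hypothesis. If $\xi_i,\eta_j$ are independent random signs, then $x_{i,j}=\xi_i\eta_j$ meets all the conditions, and the limit is a product $B(t_1)B'(t_2)$ of Brownian motions. Examples of this kind are due to \citet{WW}.

Our main result, Theorem~\ref{thm:main}, says that such products, with predictable coefficients that vary over the cube, are all that can appear beside a Brownian integral. With triangular arrays allowed, the limits are exactly the processes
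\begin{equation}\label{eq:limit}
M(\bt)=\int_{(0,\bt]}\sigma\,dW+\sum_{|\pi|\ge2}M_\pi(\bt).
\end{equation}
Here $W$ is a Brownian sheet, $\sigma$ is predictable and square integrable, and $\pi$ runs over the partitions of $\{1,\dots,d\}$ with at least two blocks. The term $M_\pi$ is an $L^2$-limit of sums of products $U\prod_{B\in\pi}W_B$. Each product lives on a small cube, the $W_B$ are Brownian sheets on its faces, and $U$ is known at its lower corner.

We also show that the size of the product terms can be read from the sample. For $d=2$ and $m=0$, the quadratic variation of the product term is $\sum_r\lambda_r^2$, where $\lambda_r$ is the limit of the $r$th singular value of the data matrix $(x_{i,j}/n)$. This leads to a necessary and sufficient condition for convergence to the Brownian sheet in every dimension (Corollary~\ref{cor:sheet}). For bounded martingale differences in the plane, an explicit recursion removes the product term along suitable subsequences (Theorem~\ref{thm:filter}).

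The closest earlier results concern stationary martingale differences. \citet{V15} proves asymptotic normality when one shift is ergodic, and \citet{V19,V26} proves that a limit law always exists. \citet{GLV} identify that law for actions of product type. Sums over partitions also occur in the theory of rotatable arrays (\citealp{A}; \citealp{Ka}). These works rely on an invariance property of the law, which is absent here.

Instead we prove a multiparameter form of the theorem of \citet{D} that a continuous martingale with absolutely continuous variation is a Brownian integral (Theorem~\ref{thm:rep}). \citet{WZ} and \citet{Y} obtained representations by mixed integrals when the filtration is generated by a Brownian sheet. Characterizations of the sheet among strong and related martingales are discussed by \citet{Z}. Our filtration is a general commuting one, so the sheets have to be constructed. We show by example that they cannot always be taken from a single white noise in the manner of Wong and Zakai.

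Section~\ref{sec:prelim} treats singular values of martingale arrays and gives a criterion for Gaussianity. Section~\ref{sec:rep} proves the representation theorem. Section~\ref{sec:mdep} passes from $m$-dependent fields to limiting martingales, and Section~\ref{sec:ip} contains the limit theorems.

\section{Preliminary Facts}\label{sec:prelim}

\subsection{Martingale Arrays}

All $\sigma$-algebras are complete, $[d]=\{1,\dots,d\}$, and $C$ denotes constants that depend only on $d$. A {\sl commuting filtration} consists of $d$ filtrations $\{\F^k_s\}$, $k\in[d]$, with $s\in\mathbb Z$ or $s\in[0,1]$, whose conditional expectation operators $E^k_s$ commute. A product of these operators is then the conditional expectation given the intersection of the $\sigma$-algebras. For a box $R=\prod_k(s_k,t_k]$, put
$$
P_R=\prod_k(E^k_{t_k}-E^k_{s_k}).
$$
These are orthogonal projections, and disjoint boxes give orthogonal ranges. In discrete time we write $P_\bi=P_{(\bi-\one,\bi]}$.

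A {\sl martingale array} is a family $T=(T_\bi)\subset L^2$, indexed by $[N_1]\times\dots\times[N_d]$, with $T_\bi=P_\bi T_\bi$ for a commuting filtration. We write $\#T=\prod_kN_k$, and use $|T|$ and $\langle T,T'\rangle$ for the Euclidean norm and inner product. The {\sl slices} in direction $k$ are the subarrays on which $i_k$ is fixed. They form a martingale difference sequence.

A {\sl cut} is a non-empty proper subset $A$ of $[d]$. It turns $T$ into a matrix whose rows are indexed by the coordinates in $A$ and whose columns are indexed by the others. The singular values of this matrix, padded with zeros, are denoted by $\lambda^A_1(T)\ge\lambda^A_2(T)\ge\cdots$. The inequalities of Weyl and Mirsky give
\begin{equation}\label{eq:weyl}
|\lambda^A_r(T)-\lambda^A_r(T')|\le\lambda^A_1(T-T'),\qquad
\sum_r\big(\lambda^A_r(T)-\lambda^A_r(T')\big)^2\le|T-T'|^2 .
\end{equation}
If the matrix of $T$ has rank at most $q$, then
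\begin{equation}\label{eq:rank}
|\langle T,T'\rangle|\le\sqrt q\,|T|\,\lambda^A_1(T').
\end{equation}

We use three martingale inequalities. Cairoli's inequality \citep[Chapter 1]{Kh} bounds the $L^p$-norm of the largest partial sum of a martingale array by $(p/(p-1))^d$ times that of the full sum, for $p>1$. For matrix-valued martingale differences $D_i$ with sum $S$, Burkholder's inequality and the case $p=4$ of \citet[Theorem 2.1]{PX} give
\begin{gather}
\big\||S|\big\|_4^2\le C\sum_i\big\||D_i|\big\|_4^2,\label{eq:burk}\\
E\tr\big[(SS^\top)^2\big]\le C\,E\tr\Big[\Big(\sum_iD_iD_i^\top\Big)^2\Big]+C\,E\tr\Big[\Big(\sum_iD_i^\top D_i\Big)^2\Big].\label{eq:px}
\end{gather}
The constants do not depend on the size of the matrices.

\begin{definition}
A family of martingale arrays is {\sl regular} if
$$
\lim_{c\to\infty}\sup_T\sum_\bi E\big[T_\bi^2\,1_{\{\#T\cdot T_\bi^2>c\}}\big]=0 .
$$
\end{definition}

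The truncation in the next lemma is the one used by \citet{VW} and \citet{T}.

\begin{lemma}\label{lem:trunc}
A family is regular if and only if for each $\epsilon>0$ there is $b$ such that every member is a sum $T'+T''$ of martingale arrays, for the same filtration, with
\begin{equation}\label{eq:split}
\|T'_\bi\|_4\le b\,(\#T)^{-1/2}\ \text{ for all }\bi,\qquad E|T''|^2\le\epsilon .
\end{equation}
\end{lemma}

\begin{proof}
For necessity, take $T'_\bi=P_\bi(T_\bi1_{\{\#T\cdot T_\bi^2\le c\}})$. Sufficiency follows from the inequality
\begin{equation}\label{eq:elem}
|u+v|^2\,1_{\{|u+v|^2>a\}}\le16|u|^4/a+4|v|^2,
\end{equation}
which holds for all vectors $u,v$ and all $a>0$.
\end{proof}

To {\sl merge} direction $k$ into $K\le N_k$ intervals is to add up the slices over each interval $((j-1)N_k/K,\,jN_k/K]$. These intervals contain at most $2N_k/K$ integers. Merging preserves $E|T|^2$ and, by \eqref{eq:burk}, multiplies $b$ in \eqref{eq:split} by at most $C$. Regularity is therefore preserved when each direction is merged at most once. This includes summing a direction out, which is the case $K=1$. Regularity is also preserved by addition of arrays with a common filtration, and by setting a non-random set of entries to zero.

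For a function $f$ on $[0,1]^d$, let $w(f,\delta)$ be its modulus of continuity and $f(R)$ its increment over a box $R$. Let $\Delta_Kf$ be the array of its increments over the $K^d$ grid cubes of side $1/K$.

\begin{lemma}\label{lem:tight}
Let $\{T_n\}$ be regular, with $T_n$ indexed by $[n]^d$, and let $Z_n(\bt)=\sum_{\bi\le n\bt}T_{n,\bi}$. Then
$\lim_{\delta\to0}\limsup_n\|w(Z_n,\delta)\|_2=0$.
\end{lemma}

\begin{proof}
Use \eqref{eq:split}. By Cairoli's inequality, $T''$ contributes at most $C\sqrt\epsilon$. For $T'$, divide the cube in each direction into $O(1/\delta)$ strips of width $\delta\ge1/n$. The largest partial sum within one strip has fourth moment at most $Cb^4\delta^2$, by Cairoli's inequality and \eqref{eq:burk}. Summing over the strips shows that $T'$ contributes at most $Cb\delta^{1/4}$.
\end{proof}

The next lemma links the sample to its scaling limit. It says that singular values, like the sum of squares, are almost unchanged by merging.

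\begin{lemma}\label{lem:merge}
Let $\tilde T$ be obtained from $T$ by merging some directions, each into at least $K$ intervals. As $K\to\infty$, uniformly over $T$ in a regular family, $|T|-|\tilde T|\to0$ in $L^2$, and for every cut $A$,
$$
\sup_r|\lambda^A_r(T)-\lambda^A_r(\tilde T)|\to0\quad\text{in }L^2 .
$$
\end{lemma}

\begin{proof}
It suffices to merge one direction $k$. By \eqref{eq:weyl} and Lemma~\ref{lem:trunc} we may assume $\|T_\bi\|_4\le b(\#T)^{-1/2}$. Let $T_i$ be the slices in direction $k$, and let $H_i$ be the sum of the slices that precede $T_i$ in its own interval. Then
$$
\big\||T_i|\big\|_4^2\le b^2/N_k,\qquad \big\||H_i|\big\|_4^2\le Cb^2/K .
$$
The difference $|\tilde T|^2-|T|^2=2\sum_i\langle T_i,H_i\rangle$ is a sum of martingale differences, so its second moment is at most $Cb^4/K$.

Since $A$ and $A^c$ give the same singular values, assume $k\in A$. Regard the slices as matrices with columns indexed by the coordinates in $A^c$. Then
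$$
\tilde T^\top\tilde T-T^\top T=\sum_i(T_i^\top H_i+H_i^\top T_i).
$$
This is again a sum of martingale differences, and its Euclidean norm has second moment at most $Cb^4/K$. By Weyl's inequality this norm dominates $|\lambda^A_r(T)^2-\lambda^A_r(\tilde T)^2|$, and hence $|\lambda^A_r(T)-\lambda^A_r(\tilde T)|^2$, for every $r$.
\end{proof}

\subsection{Regular Martingales}

Fix a commuting filtration with time set $[0,1]$. Until the end of Section~\ref{sec:rep}, $K$ and $L$ are powers of $2$. A {\sl martingale} is a process with $M(\one)\in L^2$ and $M(\bt)=P_{(0,\bt]}M(\one)$ for all $\bt$. Thus $M(R)=P_RM(\one)$. We identify $M$ with $M(\one)$ and put $\|M\|=\|M(\one)\|_2$.

Call $M$ {\sl regular} if the family $\{\Delta_KM\}$ is regular. By Lemma~\ref{lem:trunc}, the regular martingales form a closed subspace $\cH$ of $L^2$. By Lemma~\ref{lem:tight} they have continuous versions, which we always use.

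By Lemma~\ref{lem:merge} and polarization, for $M,N\in\cH$ the limits
$$
\lambda^A_r(M)=\lim_K\lambda^A_r(\Delta_KM)\ \text{ in }L^2,\qquad
[M,N]=\lim_K\langle\Delta_KM,\Delta_KN\rangle\ \text{ in }L^1
$$
exist. We write $[M]=[M,M]$. The expectation of $[M,N]$ is the inner product of $M$ and $N$. The inequalities \eqref{eq:weyl} and \eqref{eq:rank} pass to the limit.

For a dyadic cube $Q$ with lower corner $\bs$, put $\F_Q=\bigcap_k\F^k_{s_k}$. Let $\mathcal P_K$ be generated by the sets $G\times Q$, where $Q$ has side $1/K$ and $G\in\F_Q$. The {\sl predictable} $\sigma$-algebra is $\bigvee_K\mathcal P_K$.

\begin{lemma}\label{lem:density}
For $M,N\in\cH$, the processes $\gamma_K=K^d\sum_QE[M(Q)N(Q)\mid\F_Q]\,1_Q$, where $Q$ has side $1/K$, converge in $L^1(\Omega\times[0,1]^d)$ to a predictable process $\gamma_{M,N}$. For every box $R$ with dyadic corners,
$$
\sum_{Q\subset R}M(Q)N(Q)\to\int_R\gamma_{M,N}\,d\bt\quad\text{in }L^1 .
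$$
\end{lemma}

\begin{proof}
Increments over disjoint subcubes of $Q$ are conditionally orthogonal given $\F_Q$. Hence $\gamma_K$ is a martingale for $\{\mathcal P_K\}$. It is uniformly integrable by regularity, so it converges.

Put $Y_Q=K^dM(Q)N(Q)$. It remains to show that $K^{-d}\sum_{Q\subset R}(Y_Q-E[Y_Q\mid\F_Q])\to0$ in $L^1$. By regularity we may truncate the $Y_Q$ at a fixed level. Write
$$
Y_Q-E[Y_Q\mid\F_Q]=\sum_k(1-E^k_{s_k})\prod_{l<k}E^l_{s_l}Y_Q .
$$
Along each line of cubes in direction $k$, the $k$th terms are bounded martingale differences. Their contribution is therefore $O(K^{-1/2})$ in $L^2$.
\end{proof}

Write $\gamma_M=\gamma_{M,M}$. Stochastic integrals are defined as in \citet{CW}. For a simple process $\phi=\sum_QU_Q1_Q$, with $U_Q$ bounded and $\F_Q$-measurable, let $\phi\cdot M\in\cH$ have terminal value $\sum_QU_QM(Q)$. Then $\|\phi\cdot M\|^2=E\int\phi^2\gamma_M$. The definition extends to all predictable $\phi$ for which this is finite, and
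$$
\gamma_{\phi\cdot M,\,\psi\cdot N}=\phi\,\psi\,\gamma_{M,N}.
$$
This identity is clear for simple integrands, and it extends by continuity because $\gamma_{M,N}^2\le\gamma_M\gamma_N$.

\subsection{Gaussianity}

Call $N\in\cH$ {\sl flat} if $\lambda^A_1(N)=0$ for every cut $A$. For $d=1$ this is no condition. The flat martingales form a closed subspace, because $\lambda^A_1$ is subadditive and $\|\lambda_1^A(N)\|_2\le\|N\|$. A submatrix has no larger norm than the whole matrix, so this subspace is stable under simple integrands, and hence under all stochastic integrals.

A $p\times q$ matrix $G$ of independent $N(0,1/pq)$ variables satisfies
\begin{equation}\label{eq:gauss}
E\tr[(GG^\top)^2]=(p+q+1)/pq .
\end{equation}
So a martingale with the law of the Brownian sheet is flat. The main step towards a converse is the following.

\begin{lemma}\label{lem:marginal}
Let $d\ge2$ and let $N$ be flat. Then the $(d-1)$-parameter martingale $\bar N=N(\,\cdot\,,1)$ is flat, and $[\bar N]=[N]$.
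\end{lemma}

\begin{proof}
Let $T_1,\dots,T_K$ be the slices of $T=\Delta_KN$ in direction $d$. Then $\Delta_K\bar N=\sum_iT_i$, so $\bar N$ is regular.

Fix $L$, and let $H_1,\dots,H_L$ be the slices obtained by merging direction $d$ into $L$ intervals. For $p<q$, the vector $u=H_p/|H_p|$, with $0/0=0$, is known before the $q$th interval. Therefore
$$
E\langle u,H_q\rangle^2\le E\sum_i\langle u,T_i\rangle^2\le E\lambda_1^{\{d\}}(T)^2\to0\qquad(K\to\infty).
$$
It follows that $|\Delta_K\bar N|^2-\sum_p|H_p|^2\to0$ in $L^1$. By Lemma~\ref{lem:merge}, $\sum_p|H_p|^2-|T|^2$ is small in $L^1$ for large $L$, uniformly in $K\ge L$. This proves $[\bar N]=[N]$.

Now let $A$ be a cut of $[d-1]$, and regard the $T_i$ as matrices with rows indexed by the coordinates in $A$. Put $\hat T_i=(1-E^d_{(i-1)/K})(T_i1_{\{|T_i|\le1\}})$. By \eqref{eq:split} and \eqref{eq:elem},
$$
E\Big|\sum_i(T_i-\hat T_i)\Big|^2=E|T-\hat T|^2\le16b^4/K+4\epsilon .
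$$
As $\epsilon$ is arbitrary, this tends to $0$. Let $D_i=\hat T_i$ if $\sum_{j<i}|\hat T_j|^2\le c$, and $D_i=0$ otherwise. Then $\sum_i|D_i|^2\le c+4$. The operator norms of $\sum_iD_iD_i^\top$ and $\sum_iD_i^\top D_i$ are at most $\lambda_1^A(\hat T)^2$ and $\lambda_1^{A\cup\{d\}}(\hat T)^2$ respectively. By \eqref{eq:px},
$$
E\lambda_1^A\Big(\sum_iD_i\Big)^4\le C(c+4)\,E\big[\lambda_1^A(\hat T)^2+\lambda_1^{A\cup\{d\}}(\hat T)^2\big]\to0 .
$$
Outside an event of probability at most $\|N\|^2/c$, we have $D_i=\hat T_i$ for all $i$. Letting $c\to\infty$ gives $\lambda_1^A(\bar N)=0$.
\end{proof}

\begin{prop}\label{prop:levy}
Let $N$ be flat.

(i) If $\gamma_N=1$, then $N$ is a Brownian sheet.

(ii) If $\cH$ contains a Brownian sheet, then $N=\sigma\cdot W$ for some Brownian sheet $W\in\cH$, with $\sigma=\gamma_N^{1/2}$.
\end{prop}

\begin{proof}
(i) Let $\phi$ be a non-random dyadic step function. Apply Lemma~\ref{lem:marginal} to $\phi\cdot N$, $d-1$ times. The continuous martingale $Y_s=(\phi\cdot N)(s,1,\dots,1)$ then has quadratic variation $[Y]_1=\int\phi^2$. So $\exp(iY_s+\frac12[Y]_s)$ is a bounded martingale, and $Ee^{iY_1}=\exp(-\frac12\int\phi^2)$. This identifies the law of $N$.

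(ii) Let $W^0\in\cH$ be a Brownian sheet, and put
$$
W=(\sigma^{-1}1_{\{\sigma>0\}})\cdot N+1_{\{\sigma=0\}}\cdot W^0 .
$$
Then $W$ is flat and $\gamma_W=1$, so (i) applies. Since $\gamma_{N,W}=\sigma$, we have $\gamma_{N-\sigma\cdot W}=0$.
\end{proof}

\section{Representation of Regular Martingales}\label{sec:rep}

For a box $R$ and $B\subset[d]$, let $R_B$ be the projection of $R$ on the coordinates in $B$.

\begin{definition}
Let $Q$ be a dyadic cube with lower corner $\bs$, and let $B\subset[d]$ be non-empty. A {\sl $B$-sheet on $Q$} is a Brownian sheet on $Q_B$ that is a martingale for $\{\F^k\}_{k\in B}$ and is $\F^k_{s_k}$-measurable for every $k\notin B$.

Let $\pi$ be a partition of $[d]$. An {\sl elementary martingale of type $\pi$} is given by
$$
M(R)=U\prod_{B\in\pi}W_B(R_B\cap Q_B),
$$
where $U$ is bounded and $\F_Q$-measurable, and each $W_B$ is a $B$-sheet on $Q$. The closed linear span of these martingales, over all choices of $Q$, $U$ and the sheets, is denoted by $\cE_\pi$.
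\end{definition}

By L\'evy's theorem, $W_B$ is independent of $\F^k_{s_k}$ for each $k\in B$. This $\sigma$-algebra contains $\F_Q$, and the other factors are measurable with respect to it. Hence $\F_Q$ and the $W_B$, $B\in\pi$, are independent. It follows that $M$ is a martingale and that
\begin{equation}\label{eq:l4}
\|M(R)\|_4\le C\|U\|_\infty\,\mathrm{vol}(R)^{1/2}\quad\text{for every box }R.
\end{equation}
Thus $\cE_\pi\subset\cH$. Restricting an elementary martingale to a dyadic subcube gives an elementary martingale of the same type.

Call the filtration {\sl rich} if the unit cube carries a $B$-sheet for each non-empty $B$. Any commuting filtration becomes rich on a product extension of the probability space. One adjoins independent sheets $W_B$, and adds to $\F^k_s$ all of $W_B$ when $k\notin B$ and its values for $t_k\le s$ when $k\in B$. Commutation and the martingale property are preserved.

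We say that $\pi$ {\sl splits along} a cut $A$ if $A$ is a union of blocks of $\pi$.

\begin{prop}\label{prop:spectrum}
Let $M_\pi\in\cE_\pi$ for each $\pi$, and let $M=\sum_\pi M_\pi$. Then $[M_\pi,M_{\pi'}]=0$ for $\pi\ne\pi'$, so the spaces $\cE_\pi$ are orthogonal. For every cut $A$,
\begin{equation}\label{eq:spectrum}
\sum_r\lambda^A_r(M)^2=\sum_{\pi\text{ splits along }A}[M_\pi]\qquad a.s.
\end{equation}
\end{prop}

\begin{proof}
Fix $A$ and let $N$ be elementary of type $\pi$. The matrix of $\Delta_KN$ is $U$ times a Kronecker product, with one factor for each block. If $\pi$ splits along $A$, it has rank at most one. Otherwise some block meets both $A$ and $A^c$. The operator norm of that factor tends to $0$ by \eqref{eq:gauss}, while the norms of the others are bounded in probability. In this case $\lambda_1^A$ vanishes on all of $\cE_\pi$.

By \eqref{eq:rank} and continuity, $[M_\pi,M_{\pi'}]=0$ if exactly one of $\pi,\pi'$ splits along $A$. Two distinct partitions always admit such a cut, since otherwise each would refine the other.

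Let $M^A$ be the sum of the $M_\pi$ for which $\pi$ splits along $A$. The first inequality in \eqref{eq:weyl} gives $\lambda_r^A(M)=\lambda_r^A(M^A)$. The identity $\sum_r\lambda_r^A(M^A)^2=[M^A]$ holds for finite sums of elementary martingales of these types, because their matrices have bounded rank. It extends to limits by the second inequality in \eqref{eq:weyl}.
\end{proof}

\begin{theorem}\label{thm:rep}
For every rich commuting filtration,
$$
\cH=\bigoplus_\pi\cE_\pi .
$$
The summand $\cE_{\{[d]\}}$ is the space of flat martingales. It consists of the integrals $\sigma\cdot W$, where $W\in\cH$ is a Brownian sheet and $\sigma$ is predictable with $E\int\sigma^2<\infty$.
\end{theorem}

\begin{proof}
Elements of $\cE_{\{[d]\}}$ are flat by \eqref{eq:spectrum}. Flat martingales are integrals $\sigma\cdot W$ by Proposition~\ref{prop:levy}. Such integrals lie in $\cE_{\{[d]\}}$, as limits of simple ones. This proves the second assertion, and the theorem for $d=1$.

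We continue by induction on $d$. Let $\cE=\bigoplus_\pi\cE_\pi$, and let $N\in\cH$ be orthogonal to $\cE$. It suffices to show that $N$ is flat, for then $N\in\cE$ and so $N=0$. Fix a cut $A$.

\medskip
{\sl Step 1: $\cE$ contains products.} Let $Q$ be a dyadic cube with lower corner $\bs$, and put
$$
\G=\bigcap_{k\notin A}\F^k_{s_k},\qquad \G'=\bigcap_{k\in A}\F^k_{s_k}.
$$
Let $\xi$ be a $\G$-measurable regular martingale in the directions of $A$, with increments supported on $Q_A$. Let $\eta$ be a $\G'$-measurable regular martingale in the directions of $A^c$, with increments supported on $Q_{A^c}$. We use the same letters for their terminal values. We claim that $\xi\eta\in\cE$ if $E[\xi^2\mid\F_Q]$ is bounded.

By commutation, $\G$ and $\G'$ are conditionally independent given $\F_Q$, so
\begin{equation}\label{eq:product}
E[\xi^2\eta^2]=E\big[\eta^2E[\xi^2\mid\F_Q]\big]=E\big[\xi^2E[\eta^2\mid\F_Q]\big].
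\end{equation}
The filtration $\{\F^k_t\cap\G\}_{k\in A}$ on $(\Omega,\G)$ is commuting and rich, and so is $\{\F^k_t\cap\G'\}_{k\notin A}$ on $(\Omega,\G')$. By the induction hypothesis, $\xi$ and $\eta$ are limits of sums of elementary martingales for these filtrations, on subcubes of $Q_A$ and $Q_{A^c}$.

By the first equality in \eqref{eq:product}, we may assume that $\eta$ is elementary. Then $E[\eta^2\mid\F_Q]$ is bounded, and by the second equality we may assume that $\xi$ is elementary too. After subdivision their cubes $Q'$ and $Q''$ have the same side. Then $\xi\eta$ is elementary on $Q'\times Q''$, which proves the claim.

\medskip
{\sl Step 2: ordered columns are orthogonal.} Let $J',J$ be dyadic cubes in $[0,1]^{A^c}$ such that each side of $J'$ lies to the left of the corresponding side of $J$. We show that the martingales $N(\cdot\times J')$ and $N(\cdot\times J)$, in the directions of $A$, satisfy
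\begin{equation}\label{eq:orth}
[N(\cdot\times J'),\,N(\cdot\times J)]=0 .
\end{equation}

Take a dyadic cube $Q$ with $Q_{A^c}\subset J$, and let $U=(1+E[N(Q_A\times J')^2\mid\F_Q])^{-1/2}$. For boxes $R\subset Q_A$ and $R'\subset Q_{A^c}$, define
$$
\xi(R)=U\,N(R\times J'),\qquad \eta(R')=E\big[\xi(Q_A)\,N(Q_A\times R')\mid\G'\big].
$$
Then $\xi$ is a $\G$-measurable regular martingale, and $E[\xi(Q_A)^2\mid\G']=E[\xi(Q_A)^2\mid\F_Q]\le1$.

For $k\notin A$ and $t\ge s_k$, the operator $E^k_t$ commutes with multiplication by $\xi(Q_A)$ and with conditioning on $\G'$. So $\eta$ is a martingale. It is regular because $\eta(R')^2\le E[N(Q_A\times R')^2\mid\G']$. Step 1 shows that $\xi\eta\in\cE$, and therefore
$$
0=E\big[N(Q)\,\xi(Q_A)\,\eta(Q_{A^c})\big]=E\big[\eta(Q_{A^c})^2\big].
$$
Dividing $\eta(Q_{A^c})$ by $U$ gives $E[N(Q_A\times J')N(Q)\mid\G']=0$. Now $\G'$ depends only on $Q_A$. Summing over the cubes $Q_{A^c}\subset J$, we obtain
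$$
E[N(Q_A\times J')\,N(Q_A\times J)\mid\G']=0
$$
for all sufficiently small dyadic cubes $Q_A$. Lemma~\ref{lem:density}, in dimension $|A|$, yields \eqref{eq:orth}.

\medskip
{\sl Step 3: the largest singular value vanishes.} Let $e=|A^c|$. Let $T$ be obtained from $\Delta_KN$ by merging each direction of $A^c$ into $L$ intervals. Its columns are the vectors $h_J=\Delta_KN(\cdot\times J)$, where $J$ runs over the $L^e$ cubes of side $1/L$.

Group these cubes into chains parallel to the main diagonal. There are at most $eL^{e-1}$ chains. For distinct $J,J'$ in one chain, \eqref{eq:orth} gives $\langle h_J,h_{J'}\rangle\to0$ in $L^1$ as $K\to\infty$. Since $TT^\top=\sum_Jh_Jh_J^\top$, the triangle inequality over chains gives, for any $c>0$,
$$
E\lambda_1^A(T)^2\le\sum_{\text{chains}}E\max_{J\in\text{chain}}|h_J|^2+o(1)
\le\frac{ec}{L}+\sum_JE\big(|h_J|^2-cL^{-e}\big)^++o(1).
$$

The arrays $T$ form a regular family. Decompose them as in \eqref{eq:split}, so that $E|h'_J|^4\le b^4L^{-2e}$. From $|h_J|^2\le2|h_J'|^2+2|h_J''|^2$ and $(y-a)^+\le y^2/4a$, the last sum is at most $b^4/c+2\epsilon$. Let $K\to\infty$ and then $L\to\infty$. By Lemma~\ref{lem:merge},
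$$
E\lambda_1^A(N)^2\le b^4/c+2\epsilon .
$$
Letting $c\to\infty$ and then $\epsilon\to0$ gives $\lambda_1^A(N)=0$. As $A$ was arbitrary, $N$ is flat.
\end{proof}

\begin{remark}
The sheets must be allowed to depend on the cube. Let $d=2$ and $H=(\frac12,1]$, and put
$$
\Gamma_K(M,N)=\sum_IM(I\times H)\,N(H\times I),
$$
where $I$ runs over the dyadic intervals of length $1/K$ in $(0,\frac12]$. Then $E|\Gamma_K(M,N)|\le\|M\|\,\|N\|$.

In a representation of Wong--Zakai type, all the sheets come from one independent family of Brownian sheets on $[-1,1]^2$. They are restrictions of its members or normalized marginals $W(\cdot\times J)$ and $W(J\times\cdot)$. For two elementary martingales of this kind and large $K$, $\Gamma_K$ is a fixed random multiple of a sum $\sum_IW(I\times J)W'(J'\times I)$, whose second moment is $O(1/K)$. Hence $\Gamma_K(M,M)\to0$ in probability for every $M$ in their closed span.

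Now take independent Brownian motions $B,B',B''$ and the commuting filtration
$$
\F^1_s=\sigma(B',\,B_u,B''_u:u\le s),\qquad \F^2_t=\sigma(B'',\,B_u,B'_u:u\le t).
$$
Let $M$ have increments $B(ds)B'(dt)$ on $(0,\frac12]\times H$, increments $B''(ds)B(dt)$ on $H\times(0,\frac12]$, and none elsewhere. It is a sum of two elementary martingales, but $\Gamma_K(M,M)\to\frac12B'(H)B''(H)\ne0$. So no process with the law of $M$ has a representation of Wong--Zakai type.
\end{remark}

\section{$m$-dependent Fields}\label{sec:mdep}

\begin{definition}
A field $\{x_\bi\}\subset L^2$ is {\sl $m$-dependent} with respect to a commuting filtration if, for all $\bi$ and $k$, the variable $x_\bi$ is $\F^k_{i_k+m}$-measurable and $E^k_{i_k-m-1}x_\bi=0$.
\end{definition}

Equivalently, $x_\bi=\sum_{\|\bl\|_\infty\le m}P_{\bi+\bl}x_\bi$. This is the expansion on which \citet{T} is based.

From now on $m$ is fixed and $\{x_\bi\}_{\bi\in[n]^d}$ is $m$-dependent. The field and the filtration may depend on $n$. We assume
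\begin{equation}\label{eq:ui}
\lim_{c\to\infty}\sup_n\,n^{-d}\sum_\bi E\big[x_\bi^2\,1_{\{|x_\bi|>c\}}\big]=0,
\end{equation}
which holds if the squares are uniformly integrable. We also fix integers $K_n\le n$ with
\begin{equation}\label{eq:blocks}
K_n\to\infty,\qquad mK_n/n\to0 .
\end{equation}
Then $\Delta_{K_n}X_n$ is the array of normalized block sums. If $m=0$, we may take $K_n=n$, and this array is $(n^{-d/2}x_\bi)$.

\begin{lemma}\label{lem:approx}
There is a regular sequence of martingale arrays, indexed by $[n]^d$, whose partial sum processes $Z_n$ satisfy
$$
\sup_\bt|X_n(\bt)-Z_n(\bt)|\to0\quad\text{and}\quad|\Delta_{K_n}X_n-\Delta_{K_n}Z_n|\to0\qquad\text{in }L^2 .
$$
\end{lemma}

\begin{proof}
For $\|\bl\|_\infty\le m$, put $y^\bl_\bi=n^{-d/2}P_{\bi+\bl}x_\bi$, extended by zero outside $[n]^d$. This is a martingale array for a shifted filtration. It is regular by \eqref{eq:ui} and Lemma~\ref{lem:trunc}, since the projections are uniformly bounded on $L^2$ and on $L^\infty$. The array $z_\bj=\sum_\bl y^\bl_{\bj-\bl}$, $\bj\in[n]^d$, is then a regular martingale array for the original filtration. Let $Z_n$ be its partial sum process.

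Shifting the corners of a box by at most $m$ changes the sum of $y^\bl$ by an amount that tends to $0$ uniformly, by Lemma~\ref{lem:tight}. This gives the first limit.

The shift affects the block sums of $y^\bl$ only through the sites within distance $m$ of the boundary of a block. These form a fraction $O(mK_n/n)$ of all sites. Orthogonality and regularity give the second limit.
\end{proof}

Conditional independence need not survive weak convergence, so a commuting filtration for the limit has to be constructed. Write $V_K(f,\bt)$ for the sum of $f(Q)^2$ over the grid cubes $Q\subset(0,\bt]$ of side $1/K$. Convergence of processes refers to the Skorohod space $D([0,1]^d)$.

\begin{prop}\label{prop:limit}
For each $n$, let $Z^1_n,Z^2_n,\dots$ be partial sum processes of martingale arrays on $[n]^d$ with a common commuting filtration. Suppose that for each $p$ the arrays of $\{Z^p_n\}_n$ are regular. Then every subsequence has a further subsequence along which $(Z^p_n)_p\Rightarrow(M^p)_p$, where the $M^p$ are regular martingales for one rich commuting filtration. Jointly with this, for all $p$ and $r$, all cuts $A$, all dyadic $\bt$, and any $K_n\to\infty$ with $K_n\le n$,
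$$
\lambda^A_r(\Delta_{K_n}Z^p_n)\Rightarrow\lambda^A_r(M^p),\qquad
V_{K_n}(Z^p_n,\bt)\Rightarrow\int_{(0,\bt]}\gamma_{M^p}.
$$
\end{prop}

\begin{proof}
By Lemma~\ref{lem:tight} and the modulus criterion for tightness \citep[Proposition 3]{T}, each sequence $Z_n^p$ is tight and its limits are continuous.

Consider formal expressions built from $1$ and the symbols $\arctan Z^p(\bt)$, with $\bt$ dyadic. The allowed operations are rational linear combinations, products, and the symbols $E^k_s$, with $s$ dyadic. There are countably many such expressions $\tau$. Reading $E^k_s$ as conditioning on $\F^k_{\lfloor ns\rfloor}$, each $\tau$ defines a random variable $\tau_n$, bounded uniformly in $n$. Pass to a subsequence along which the $Z_n^p$ and all the $\tau_n$ converge jointly in law, to $M^p$ and $\tau_\infty$.

Let $\F$ be generated by the $\tau_\infty$. They form an algebra of bounded variables, which is dense in $L^2(\F)$. The map $\tau_\infty\mapsto(E^k_s\tau)_\infty$ is well defined, contractive, symmetric and idempotent, since these properties are relations between moments. It extends to an orthogonal projection.

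The variables $(E^k_s\tau)_\infty$ form an algebra containing $1$, because $E^k_s\tau\cdot E^k_s\tau'$ and $E^k_s(\tau E^k_s\tau')$ agree for every $n$. So the range of the projection is the $L^2$ space of a $\sigma$-algebra, which we call $\F^k_s$. These $\sigma$-algebras increase in $s$ and their conditional expectations commute, again because this holds for every $n$. For non-dyadic $s$, take the join over dyadic $s'<s$. Commutation persists under the resulting strong limits.

Write $Z_n=Z^p_n$ and $M=M^p$. Since $Z_n(\bt)$ is bounded in $L^2$, for dyadic $\bt$ we have
$$
E[M(\bt)\tau_\infty]=\lim_nE[Z_n(\bt)\tau_n]=\lim_nE\big[Z_n(\one)(P_{(0,\bt]}\tau)_n\big]=E\big[M(\one)P_{(0,\bt]}\tau_\infty\big].
$$
By density and path continuity, $M$ is a martingale. The family $\{\Delta_KZ_n:K\le n\}$ is regular, so $M$ is regular by Fatou's lemma. A product extension makes the filtration rich.

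Both $\Delta_{K_n}Z_n$ and $\Delta_KZ_n$ arise from $\Delta_nZ_n$ by merging. By Lemma~\ref{lem:merge},
$$
\lim_{K\to\infty}\limsup_n\big\|\lambda_r^A(\Delta_{K_n}Z_n)-\lambda_r^A(\Delta_KZ_n)\big\|_2=0 .
$$
For a fixed power $K$ of $2$, we have $\Delta_KZ_n\Rightarrow\Delta_KM$ jointly with the processes. Also $\lambda_r^A(\Delta_KM)\to\lambda^A_r(M)$. Theorem 4.2 of \citet{B} now gives the joint convergence of the singular values.

For $V_{K_n}$, apply the same argument to the Euclidean norm of the array restricted to $\bi\le n\bt$, and use Lemma~\ref{lem:density}. The blocks that straddle the boundary of $(0,\bt]$ contain a vanishing fraction of the sites, so they are negligible by regularity.
\end{proof}

\section{Invariance Principle}\label{sec:ip}

\begin{theorem}\label{thm:main}
Let $\{x_\bi\}$ be a triangular array of $m$-dependent fields, with commuting filtrations, that satisfies \eqref{eq:ui}. Let $K_n$ satisfy \eqref{eq:blocks}.

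(i) Every subsequence has a further subsequence along which $X_n\Rightarrow M$, with $M$ of the form \eqref{eq:limit}. More precisely, for some rich commuting filtration, $W\in\cH$ is a Brownian sheet, $\sigma$ is predictable with $E\int\sigma^2<\infty$, and $M_\pi\in\cE_\pi$.

(ii) Jointly with this convergence, $\lambda_r^A(\Delta_{K_n}X_n)\Rightarrow\lambda_r^A(M)$ for all $r$ and all cuts $A$, and $|\Delta_{K_n}X_n|^2\Rightarrow[M]$. Almost surely,
$$
\sum_r\lambda^A_r(M)^2=\sum_{\pi\text{ splits along }A}[M_\pi],\qquad
[M]=\int\sigma^2+\sum_{|\pi|\ge2}[M_\pi].
$$

(iii) Conversely, every process described in (i) is the limit of $X_n$ for some triangular array that satisfies the hypotheses with $m=0$.
\end{theorem}

\begin{proof}
Lemma~\ref{lem:approx} and Proposition~\ref{prop:limit} give the convergence in (i) and (ii), with $M\in\cH$. Theorem~\ref{thm:rep} gives the form of $M$, and Proposition~\ref{prop:spectrum} gives the two identities.

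For (iii), take $(x_\bi)=n^{d/2}\Delta_nM$. Then $X_n\to M$ uniformly, since $M$ is continuous. For each $\epsilon>0$, $M$ is within $\epsilon$ of a finite sum of elementary martingales. So \eqref{eq:l4} and Lemma~\ref{lem:trunc} give \eqref{eq:ui}.
\end{proof}

\begin{corollary}\label{cor:sheet}
Under the hypotheses of Theorem~\ref{thm:main}, $X_n$ converges in law to the Brownian sheet if and only if, in probability,

(a) $V_{K_n}(X_n,\bt)\to t_1\cdots t_d$ for every dyadic $\bt$, and

(b) $\lambda^A_1(\Delta_{K_n}X_n)\to0$ for every cut $A$.

\noindent Condition (b) alone holds if and only if every limit point has the law of an integral $\sigma\cdot W$ as in Theorem~\ref{thm:rep}.
\end{corollary}

\begin{proof}
By Lemma~\ref{lem:approx} and Proposition~\ref{prop:limit}, (a) holds if and only if $\gamma_M=1$ for every limit point $M$. Likewise (b) holds if and only if every limit point is flat. Both properties depend only on the law of $M$, and the Brownian sheet has them. Apply Proposition~\ref{prop:levy} and Theorem~\ref{thm:rep}.
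\end{proof}

For a panel of martingale differences, that is for $d=2$ and $m=0$, condition (b) has a familiar form. Since $\lambda_1(T)^4\le\tr[(TT^\top)^2]\le\lambda_1(T)^2|T|^2$, it is equivalent to
$$
\frac1{n^2}\sum_{i,i'}\Big(\frac1n\sum_jx_{i,j}\,x_{i',j}\Big)^2\to0\quad\text{in probability}.
$$
Up to normalization, this is a covariance version of the statistic of \citet{BP} for cross-sectional dependence.

When (b) fails, the Brownian part can still be recovered from bounded data in the plane. The construction uses the fact that sums over $4$-cycles control the largest singular value, as in the theory of quasi-random graphs \citep{CGW}. For an integer $\Lambda\ge1$, define residuals recursively by
$$
e_{i,j}=x_{i,j}-\frac{\Lambda}{n^2}\sum_{i'<i,\;j'<j}e_{i,j'}\,e_{i',j'}\,e_{i',j},
$$
and let $X_n^\Lambda(\bt)=n^{-1}\sum_{(i,j)\le n\bt}e_{i,j}$.

\begin{theorem}\label{thm:filter}
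In Theorem~\ref{thm:main}, let $d=2$, $m=0$ and $|x_{i,j}|\le b$. Every subsequence has a further subsequence along which
$$
(X_n,X^1_n,X^2_n,\dots)\Rightarrow(M,N^1,N^2,\dots),
$$
where $M$ is as in Theorem~\ref{thm:main}(i) and
$$
\lim_{\Lambda\to\infty}E\sup_\bt\Big|N^\Lambda(\bt)-\int_{(0,\bt]}\sigma\,dW\Big|^2=0 .
$$
Along this subsequence, $(X_n,X_n^{\Lambda_n})\Rightarrow(M,\sigma\cdot W)$ if $\Lambda_n\to\infty$ slowly enough.
\end{theorem}

\begin{proof}
Fix $\Lambda$ and let $n\ge4\Lambda b^2$. Put $T=(x_{i,j}/n)$ and $Y=(e_{i,j}/n)$. Then
$$
T=Y+\Lambda\Psi,\qquad \Psi_{i,j}=\sum_{i'<i,\,j'<j}Y_{i,j'}Y_{i',j'}Y_{i',j}.
$$
In each summand, $Y_{i',j'}Y_{i',j}$ is $\F^1_{i-1}$-measurable and $Y_{i,j'}Y_{i',j'}$ is $\F^2_{j-1}$-measurable. By induction, $\Psi$ and $Y$ are martingale arrays.

Expanding a square gives, for all $i$ and $l$,
\begin{equation}\label{eq:row}
2\sum_{j\le l}Y_{i,j}\Psi_{i,j}=\sum_{i'<i}\Big(\sum_{j\le l}Y_{i,j}Y_{i',j}\Big)^2-\sum_{j\le l}Y_{i,j}^2\sum_{i'<i}Y_{i',j}^2 .
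\end{equation}
We claim that $\sum_{j\le l}Y_{i,j}^2$ and $\sum_{i'\le i}Y_{i',l}^2$ are at most $2b^2/n$. Argue by induction on $i+l$. By \eqref{eq:row} and the bound for the earlier column sums,
$$
\frac{b^2}n\ge\sum_{j\le l}T_{i,j}^2\ge\sum_{j\le l}\big(Y_{i,j}^2+2\Lambda Y_{i,j}\Psi_{i,j}\big)\ge\Big(1-\frac{2\Lambda b^2}n\Big)\sum_{j\le l}Y_{i,j}^2 .
$$
This proves the claim for rows, and columns are symmetric. Hence $|Y|^2\le2b^2$ and, by the Cauchy--Schwarz inequality, $|\Psi_{i,j}|\le Cb^3/n$. So the arrays $Y$ are regular for each $\Lambda$.

Apply Proposition~\ref{prop:limit}, with $K_n=n$, to $T$, $Y$ and $T-Y$ for all $\Lambda$ at once. This gives the subsequence. Write $N=N^\Lambda$. Summing \eqref{eq:row} over $i$, with $l=n$, gives
$$
4\langle Y,\Psi\rangle=\tr[(YY^\top)^2]+O(b^4/n).
$$
In the limit,
\begin{equation}\label{eq:energy}
\frac\Lambda4\,\lambda_1(N)^4\le[N,M-N]\le\frac{[M]}4\le\frac{b^2}4 .
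\end{equation}

We next show that $M-N$ has no flat component. Divide $[n]$ into $L$ intervals of length at most $2n/L$. Define $\tilde\Psi_{i,j}$ like $\Psi_{i,j}$, but sum only over $i'$ and $j'$ in intervals that precede those of $i$ and $j$. The omitted entries $Y_{i',j'}$ have sum of squares at most $8b^2/L$. Hence $|\Psi_{i,j}-\tilde\Psi_{i,j}|\le Cb^3/(n\sqrt L)$.

Each of the $L^2$ blocks of $\tilde\Psi$ is a product of three submatrices of $Y$ or $Y^\top$. So $\sum_r\lambda_r(\tilde\Psi)\le Cb^3L^2$, and by \eqref{eq:weyl},
$$
\Big(\sum_{r>q}\lambda_r(\Psi)^2\Big)^{1/2}\le Cb^3\big(L^{-1/2}+L^2q^{-1/2}\big).
$$
Letting $n$, $q$ and $L$ tend to infinity in this order gives $[M-N]=\sum_r\lambda_r(M-N)^2$. By Theorem~\ref{thm:rep} and \eqref{eq:spectrum}, $M-N\in\cE_\pi$ with $\pi=\{\{1\},\{2\}\}$.

Thus $M=\sigma\cdot W+M_\pi$ and $N=\sigma\cdot W+D$, with $D\in\cE_\pi$. By \eqref{eq:energy} and Proposition~\ref{prop:spectrum},
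$$
[D]\le[D,M_\pi],\qquad\lambda_1(D)=\lambda_1(N)\le(b^2/\Lambda)^{1/4}.
$$
Let $M'$ be a sum of $q$ elementary martingales of type $\pi$. Taking expectations and using \eqref{eq:rank},
$$
\|D\|^2\le\|D\|\,\|M_\pi-M'\|+\sqrt q\,\|M'\|\,(b^2/\Lambda)^{1/4}.
$$
So $\limsup_\Lambda\|D\|\le\|M_\pi-M'\|$, which can be made arbitrarily small. Cairoli's inequality gives the uniform convergence. The last assertion follows by a diagonal argument.
\end{proof}

\section{Conclusion}

For $m$-dependent fields with a commuting filtration and uniformly integrable squares, the only possible departures from a Brownian integral are built from products of lower-dimensional sheets. They are present exactly when the array of normalized block sums keeps a non-vanishing singular value. The Brownian sheet approximation that \citet{T} proposes for spatial and panel unit-root tests is therefore valid precisely under conditions (a) and (b) of Corollary~\ref{cor:sheet}. Both are stated in terms of the sample. We have not treated non-commuting filtrations, rates of convergence, or a data-driven choice of $\Lambda_n$.

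\end{document}
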